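# Worst-case Accuracy of Expectation Propagation for Log-concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how inaccurate expectation propagation (EP) can be on latent Gaussian models whose likelihood terms are only assumed to be log-concave. This class contains Gaussian process classification, Bayesian generalized linear models and Gaussian probabilities of polyhedra. For $n$ likelihood terms in dimension $d\le n$, we prove that every EP fixed point overestimates the log-evidence by at most $O(d)$ and underestimates it by at most $\frac d2\log\log(8n/d)+O(d)$. Both bounds are tight, including the leading constant $\frac12$. They need no smoothness and no condition on the data, and $d$ can be replaced by an effective dimension computed from the fixed point. Next, we consider the first two moments. The worst-case error of the EP mean is $\Theta(d)$ posterior standard deviations, and an EP variance can be too small by a factor $\Theta(d^2\log n)$ or too large by a factor $\tilde\Theta(d^2)$. The lower bounds for the moments hold once $n$ exceeds a fixed polynomial in $d$.

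## 1 Introduction

Expectation propagation (Opper and Winther, 2000; Minka, 2001) is a standard method for approximate Bayesian inference. It replaces each log-likelihood term by a quadratic surrogate in the corresponding prediction, and tunes the surrogates by one-dimensional moment matching. It returns a Gaussian approximation of the posterior and an estimate of the evidence, which is used to compare models. For Gaussian process (GP) classification, both are very accurate in experiments (Kuss and Rasmussen, 2005).

How large the error can be has remained open, even for log-concave likelihoods. Cunningham et al. (2011) apply EP to Gaussian probabilities, and find it accurate on rectangles but almost arbitrarily wrong on some polyhedra. They point out the difficulty of making any quantitative statement about its error without experiments. Dehaene and Barthelmé (2015) bound the error of the moments for a scalar parameter and strongly log-concave terms with bounded derivatives. Dehaene and Barthelmé (2018) prove asymptotic exactness under derivative bounds in a fixed dimension, and note that their proof does not cover a growing dimension or non-parametric models. Opper et al. (2013) expand the error in cumulants, which gives useful corrections but no worst-case bound. For comparison, the worst-case ratio of the related Bethe approximation of the permanent is known exactly (Anari and Rezaei, 2019). To our knowledge, no bound depending only on the size of the model was available for EP. Our contributions are as follows.

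**Bounds on the evidence**: In Section 3, we bound the error of the log-evidence on both sides by sums of one-dimensional terms, one for each prediction (Proposition 3.3). We then control each term through the leverage score of its surrogate. The resulting guarantee (Theorem 3.4) depends only on $n$ and an effective dimension.

**Matching lower bounds**: In Proposition 3.5, we show that half-space constraints attain both sides of this guarantee. This determines the worst-case error of the log-evidence, up to constant factors, for all $n\geq2$ and $d$.

**Bounds on the mean and covariance**: In Section 4, we compare the first two moments of the EP Gaussian with those of the posterior (Theorem 4.1). Three of the four resulting bounds are tight up to constants, and the fourth is tight up to a factor $\log d$ (Proposition 4.2).

## 2 Problem Formulation

We consider posteriors on $\mathbb R^d$ of the form
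$$
\pi(\theta)=\frac1Z\,g_0(\theta)\prod_{i=1}^n\psi_i(\langle x_i,\theta\rangle),\qquad g_0(\theta)=\exp\left(\kappa_0+\langle\eta,\theta\rangle-\tfrac12\theta^\top\Lambda\theta\right).
$$
Here $x_i\neq0$, each *site* $\psi_i:\mathbb R\to[0,\infty)$ is log-concave, and $Z$ is the evidence. We only require $\Lambda\succeq0$, so the prior $g_0$ may be flat in some directions.

*Example*: For probit classification, $\psi_i(z)=\Phi(\pm z)$ according to the label, where $\Phi$ is the standard normal distribution function. A GP prior corresponds to $\Lambda=I$ and vectors $x_i$ whose Gram matrix is the kernel matrix. If $g_0$ is a Gaussian density and the sites are indicators of intervals, then $Z$ is the Gaussian probability of a polyhedron.

EP replaces $\psi_i$ by a surrogate $g_i(z)=\exp(\kappa_i+\nu_iz-\tau_iz^2/2)$, and defines $Z_{\rm EP}$ and $q=\mathcal N(m,\Sigma)$ through
$$
g_0(\theta)\prod_i g_i(\langle x_i,\theta\rangle)=Z_{\rm EP}\,q(\theta),\qquad \Sigma^{-1}=\Lambda+\sum_i\tau_ix_ix_i^\top\succ0 .
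$$
Let $q_i=\mathcal N(m_i,s_i^2)$ be the law of the prediction $\langle x_i,\theta\rangle$ under $q$. The surrogates form a *fixed point* if, for every $i$,

1. the cavity $q_i/g_i$ is integrable, that is, $\tau_is_i^2<1$;
2. the tilted function $q_i\psi_i/g_i$ is a probability density with mean $m_i$ and variance $s_i^2$.

Our guarantees hold at every fixed point, irrespective of the algorithm that found it. We state them using the *leverage scores* and the *effective dimension*,
$$
w_i:=\tau_is_i^2,\qquad D:=\sum_iw_i=d-\operatorname{tr}(\Lambda\Sigma)\le k:=\min\{n,d\}.
$$
Throughout, $\phi$ is the standard normal density and $\gamma$ is the standard Gaussian measure. Asymptotic notation hides only universal constants.

## 3 Accuracy of the Evidence

We first express a fixed point in terms of standardized predictions. For $w<1$, let $\mathcal P_w$ be the set of densities $p$ on $\mathbb R$ with mean $0$ and variance $1$ such that $p(t)e^{(1-w)t^2/2}$ is log-concave. Define
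$$
y=\Sigma^{-1/2}(\theta-m),\qquad a_i=\frac{\Sigma^{1/2}x_i}{s_i},\qquad r_i(t)=\frac{\psi_i}{g_i}(m_i+s_it),\qquad p_i=\phi\, r_i .
$$

**Lemma 3.1.** *At a fixed point, the $a_i$ are unit vectors, $w_i\in[0,1)$, $p_i\in\mathcal P_{w_i}$, and*
$$
S:=I-\sum_iw_ia_ia_i^\top\succeq0,\qquad \frac{Z}{Z_{\rm EP}}=\mathbb E_{y\sim\gamma}\prod_ir_i(\langle a_i,y\rangle).\tag{1}
$$
*The law of $y$ is $\gamma$ under $q$, and is proportional to $\gamma\prod_ir_i$ under $\pi$. Conversely, any unit vectors $a_i$, weights $w_i\in[0,1)$ and densities $p_i\in\mathcal P_{w_i}$ with $S\succeq0$ arise from a fixed point of some model.*

The proof is in Appendix B.1. The expression for $Z/Z_{\rm EP}$ appears in Opper et al. (2013), and the non-negativity of $w_i$ in Seeger (2008).

### 3.1 Controlling a Single Site

Any constant error per site would accumulate to an error of order $n$. Since the leverage scores sum to at most $d$, we instead need estimates proportional to $w_i$. The next lemma (proved in Appendix B.2) provides them by describing the potential of a site after division by its leverage.

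**Lemma 3.2.** *Let $w\in(0,1)$ and $p\in\mathcal P_w$. Write $p(t)=\phi(t)\exp\big(wt^2/2-w\,u(t)\big)$ with $u:\mathbb R\to(-\infty,\infty]$ convex, and set $b(w):=2\sqrt{\log(8/w)}$. Then,*

*(a) $-7\le u(0)\le\frac12$;*

*(b) $u(t)\ge u(0)-1+\dfrac{(|t|-3b(w))_+}{4b(w)}$ for all $t$;*

*(c) $u(t)\le u(0)+1$ for $|t|\le\frac1{10}$;*

*(d) $\int\min\{p(t),p(-t)\}\,dt\ge1-7w$.*

Part (b) says that $u$ can stay flat over a width of order $\sqrt{\log(1/w)}$, but no further. The logarithm of this width is the source of the $\log\log$ term in our bounds. Part (d) is related to stability results for strongly log-concave measures with nearly maximal variance (Courtade and Fathi, 2020), and our proof also uses Stein's integration by parts.

Since $\mathcal P_0\subseteq\mathcal P_w$, parts (a) and (b) show that a site with $w_i=0$ satisfies $r_i(t)\le e^{wt^2/2+8w}$ for every $w\in(0,1)$. Thus $r_i\le1$, and hence $r_i=1$ almost everywhere. We omit such sites from all sums and products.

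### 3.2 Theoretical Results

The following proposition (proved in Appendix B.3) separates the sites.

**Proposition 3.3.** *At a fixed point of a model with log-concave sites,*
$$
\prod_i\int e^{-w_it^2/2}\sqrt{p_i(t)p_i(-t)}\,dt\;\le\;\frac Z{Z_{\rm EP}}\;\le\;\prod_i\left(\int\phi\, r_i^{1/w_i}\right)^{w_i}.
$$

The upper bound holds because $S\succeq0$ makes the leverage scores admissible exponents in the Brascamp–Lieb inequality. The lower bound follows from Šidák's inequality after symmetrization. Both inequalities are classical tools for bounding volumes of polytopes (Ball, 1989, 1991; Gluskin, 1989). Here, the EP fixed point takes the place that John's position has in Ball's arguments. Both sides involve only one-dimensional integrals, so they give a computable interval containing $Z$.

Applying Lemma 3.2 to each integral yields our main result (Appendix B.4).

**Theorem 3.4.** *Assuming that (i) the sites are log-concave and (ii) the surrogates form a fixed point with effective dimension $D>0$,*
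$$
-40\,D\;\le\;\log\frac Z{Z_{\rm EP}}\;\le\;\frac D2\log\log\frac{8n}D+11\,D .
$$
*The same bounds hold with $k=\min\{n,d\}$ in place of $D$. If $D=0$, then $Z=Z_{\rm EP}$.*

We have not optimized the constants $40$ and $11$. The next proposition (proved in Appendix D.1) shows that the rest of the bound cannot be improved. Let $\mathcal E_{\rm under}(n,d)$ and $\mathcal E_{\rm over}(n,d)$ be the suprema of $\log(Z/Z_{\rm EP})$ and $\log(Z_{\rm EP}/Z)$ over all log-concave models of this size and all of their fixed points.

**Proposition 3.5.** *For all $n\ge2$ and $d\ge1$,*
$$
\mathcal E_{\rm over}=\Theta(k),\qquad \mathcal E_{\rm under}=\Theta\!\left(k\log\log\frac{8n}k\right),\qquad \left|\mathcal E_{\rm under}-\frac k2\log\log\frac{8n}k\right|=O(k).
$$
*The lower bounds hold with a proper Gaussian prior and sites that are constants or indicators of half-lines.*

The example for $\mathcal E_{\rm under}$ repeats each constraint many times. Cunningham et al. (2011) identified such redundancy as a cause of error. Our results show that, to leading order in $n/k$, no arrangement of log-concave sites is worse.

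### 3.3 Consequences for Common Models

*Example*: For Gaussian probabilities of rectangles, $n=d$, so the error per dimension is bounded by a universal constant for every covariance matrix. For polyhedra, the worst-case error per dimension is unbounded, but it grows only as $\frac12\log\log(n/d)$. Errors of this size are always underestimates.

*Example*: For a fixed dimension, the error is $O(\log\log n)$ on every dataset, including separable and misspecified ones. Hence, if the true Bayes factor between two such models grows at least polynomially in $n$, the EP evidence eventually selects the same model.

*Example*: Suppose $\Lambda\succ0$ and $(-\log\psi_i)''\le L$, where $L=1$ for the probit and $L=\frac14$ for the logistic likelihood. Let $K$ be the prior covariance matrix of the $n$ predictions. The Cramér–Rao inequality for $p_i$ gives $1\le1-w_i+Ls_i^2$, so $\tau_i\le L$. Therefore $\Sigma\succeq(\Lambda+L\sum_ix_ix_i^\top)^{-1}$ and
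$$
D\le\operatorname{tr}\big(LK(I+LK)^{-1}\big).
$$
For GP classification with arbitrary labels, the error is thus at most the usual effective dimension of the kernel, times a factor $O(\log\log n)$ when that dimension is at least $1$.

## 4 Accuracy of the Mean and Covariance

Theorem 3.4 shows that $0<Z<\infty$, so $\pi$ is a log-concave density. We denote its mean by $\mu$ and its covariance by $\Gamma$, and write $h$ for differential entropy. We prove the following theorem in Appendix C.

**Theorem 4.1.** *Assuming that (i) the sites are log-concave and (ii) the surrogates form a fixed point, the following hold with a universal constant $c$:*

*(a) $\Gamma+(\mu-m)(\mu-m)^\top\preceq c\,d^2\log(16n)\,\Sigma$;*

*(b) $\Sigma+(\mu-m)(\mu-m)^\top\preceq c\,d^2\,\Gamma$;*

*(c) $\big|h(\pi)-h(q)-\log(Z/Z_{\rm EP})\big|\le9d$.*

By part (c), the entropy per dimension is always accurate to $O(\log\log(8n))$. Parts (a) and (b) allow much larger errors in individual directions, and the next proposition (proved in Appendix D.2) shows that these errors occur.

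**Proposition 4.2.** *For all sufficiently large $d$ and all $n\ge d^{10}$, each of the following holds for some model, fixed point and direction $v$. The prior is proper, and the sites are constants or indicators of half-lines.*

*(a) Both $v^\top\Gamma v$ and $\langle v,\mu-m\rangle^2$ are $\Omega(d^2\log n)\cdot v^\top\Sigma v$.*

*(b) $\langle v,\mu-m\rangle^2=\Omega(d^2)\cdot v^\top\Gamma v$ and $v^\top\Sigma v=\Omega(d^2/\log d)\cdot v^\top\Gamma v$.*

Log-concavity alone therefore does not make the EP error bars reliable in high dimension. They can be polynomially too narrow or too wide.

## 5 Discussion

We determined the worst-case error of the EP evidence for log-concave sites, and the worst-case errors of its moments up to one factor of $\log d$. Our results concern fixed points and do not address whether a particular iteration reaches one. Open questions include the best constants in the $O(D)$ terms, and the worst-case errors of the moments when $n$ is proportional to $d$. It would also be useful to handle sites that depend on several predictions, as in multi-class classification. Their leverage scores are matrices, so our use of the Brascamp–Lieb inequality does not carry over directly.

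## Organization of the Appendix

- A: Definitions and Standard Results
- B: Proofs for the Evidence
- C: Proofs for the Mean and Covariance
- D: Examples Attaining the Bounds

## A Definitions and Standard Results

A density $p$ on $\mathbb R$ is $\rho$-strongly log-concave, for $\rho>0$, if $p(t)e^{\rho t^2/2}$ is log-concave. We use the following published results.

**(F1)** (Lovász and Vempala, 2007, Section 5.) Marginals of log-concave densities are log-concave. If a log-concave variable $T$ has mean $0$ and variance $1$, then its density is at most $1$, $\Pr(T\ge0)\ge1/e$, and $\Pr(T\ge t)\le e^{1-t}$.

**(F2)** (See Saumard and Wellner, 2014.) If $T$ is $\rho$-strongly log-concave, then $\operatorname{Var}T\le1/\rho$ and $\Pr(|T-\mathbb ET|>t)\le2e^{-\rho t^2/2}$. Strong log-concavity is preserved under independent sums, and the parameters $1/\rho$ add.

**(F3)** (Brascamp and Lieb, 1976; Ball, 1989.) If unit vectors $v_j$ and weights $c_j>0$ satisfy $\sum_jc_jv_jv_j^\top=I$, then for all integrable $f_j\ge0$,
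$$
\int_{\mathbb R^d}\prod_jf_j(\langle v_j,y\rangle)^{c_j}dy\le\prod_j\Big(\int f_j\Big)^{c_j}.
$$

**(F4)** (Šidák, 1967.) For slabs $A_i=\{y:|\langle a_i,y\rangle|\le t_i\}$, we have $\gamma(\bigcap_iA_i)\ge\prod_i\gamma(A_i)$. Integrating over level sets gives $\mathbb E_\gamma\prod_if_i(\langle a_i,y\rangle)\ge\prod_i\mathbb E_\gamma f_i(\langle a_i,y\rangle)$ for even log-concave functions $f_i$.

**(F5)** (Borell, 1974.) A log-concave random vector satisfies $\mathbb E\|y\|^2\le c\,(\mathbb E\|y\|)^2$ for a universal constant $c$.

## B Proofs for the Evidence

### B.1 Proof of Lemma 3.1

We have $\|a_i\|^2=x_i^\top\Sigma x_i/s_i^2=1$ and $\langle x_i,\theta\rangle=m_i+s_i\langle a_i,y\rangle$. The function $p_i$ is the standardized tilted density, so it has mean $0$ and variance $1$. Moreover,
$$
\log p_i(t)=-\tfrac{1-w_i}{2}t^2+\log\psi_i(m_i+s_it)+\text{(an affine function of }t),
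$$
so $p_i\in\mathcal P_{w_i}$. By (F2), $1\le1/(1-w_i)$, which gives $w_i\ge0$. Next,
$$
\sum_iw_ia_ia_i^\top=\Sigma^{1/2}(\Sigma^{-1}-\Lambda)\Sigma^{1/2},
$$
so $S=\Sigma^{1/2}\Lambda\Sigma^{1/2}\succeq0$. The identity in (1) and the law of $y$ follow from $g_0\prod_i\psi_i=Z_{\rm EP}\,q\prod_i(\psi_i/g_i)$.

For the converse, take $\Lambda=S$, $\eta=0$, $x_i=a_i$, $g_i(t)=e^{-w_it^2/2}$ and $\psi_i=g_ip_i/\phi$. These sites are log-concave, $q=\gamma$, and the tilted densities are the $p_i$. ∎

### B.2 Proof of Lemma 3.2

Let $T\sim p$, $r=p/\phi$ and $b=b(w)$.

**Smoothing.** Let $p_\epsilon$ be the density of $\sqrt{1-\epsilon}\,T+\sqrt\epsilon\,\zeta$, where $\zeta$ is an independent standard normal. By (F2), $p_\epsilon\in\mathcal P_w$. This density is smooth and positive, and $\int(1+|t|)|p_\epsilon'|<\infty$.

As $\epsilon\to0$, it converges to $p$ in $L^1$, and pointwise except possibly at the endpoints of the support. By (F1), $[-\frac1{10},\frac1{10}]$ lies in the interior of the support. All four claims therefore pass to the limit, with (b) extending to the endpoints by convexity. Hence we may assume that $p$ has the regularity of $p_\epsilon$.

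Since $p'=-\big((1-w)t+wu'\big)p$, integration by parts gives, for every Lipschitz $G$,
$$
w\,\mathbb E[G(T)u'(T)]=\mathbb E\,G'(T)-(1-w)\,\mathbb E[TG(T)].\tag{2}
$$
Taking $G=1$ and $G(t)=t$,
$$
\mathbb E\,u'(T)=0,\qquad\mathbb E[Tu'(T)]=1.\tag{3}
$$

**Bounding $\mathbb E|u'|$.** Let $t_0$ be a zero of the non-decreasing function $u'$. By (3),
$$
A:=\mathbb E[|u'|;T>t_0]=\mathbb E[|u'|;T<t_0],\qquad\mathbb E\big[|T-t_0|\,|u'(T)|\big]=1.
$$
On each side of $t_0$, both $|T-t_0|$ and $|u'(T)|$ are non-decreasing in the distance from $t_0$. By Chebyshev's association inequality on each side,
$$
1\ge A\,\mathbb E[T-t_0\mid T>t_0]+A\,\mathbb E[t_0-T\mid T<t_0].
$$
Since $p\le1$, the two conditional expectations are at least $\Pr(T>t_0)/2$ and $\Pr(T<t_0)/2$. Hence $A\le2$ and $\mathbb E|u'|\le4$.

**Parts (a) and (d).** Using $1-\Phi(|s|)\le\sqrt{\pi/2}\,\phi(s)$ and $r'=w(t-u')r$,
$$
\int\phi\,|r-r(0)|\le\int|r'(s)|\,\big(1-\Phi(|s|)\big)\,ds\le\sqrt{\tfrac\pi2}\;w\,\mathbb E|T-u'(T)|\le7w .\tag{4}
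$$
As $\int\phi r=1$, this gives $e^{-wu(0)}=r(0)\le1+7w$, so $u(0)\ge-7$. By Jensen's inequality and $0\le\mathrm{KL}(p\|\phi)=w/2-w\,\mathbb Eu(T)$,
$$
u(0)\le\mathbb E\,u(T)\le\tfrac12 .
$$
This proves (a). Part (d) follows from (4), because
$$
\int\min\{p(t),p(-t)\}\,dt=1-\frac12\int\phi(t)\,|r(t)-r(-t)|\,dt\ge1-\int\phi\,|r-r(0)|.
$$

**Part (b).** By convexity and (3), for every $t$,
$$
u(t)\ge\mathbb E\big[u(T)+u'(T)(t-T)\big]=\mathbb E\,u(T)-1\ge u(0)-1.\tag{5}
$$
We claim that $\Pr(|T|>b)\le w/4$. For $w\le\frac12$, (F2) bounds this probability by $2e^{-b^2/4}=w/4$. For $w>\frac12$, it is at most $b^{-2}<\frac18$.

Define $G(t)=(2b-|t-b|)_+$ and $H(t)=G(t)-t-b$. Then $H=0$ on $[-b,b]$, $tH(t)\le0$ everywhere, and $H'\ge-2$. By (3), and (2) applied to $H$,
$$
\mathbb E[G(T)u'(T)]=1+\mathbb E[H(T)u'(T)]\ge1-\frac2w\Pr(|T|>b)\ge\frac12 .
$$
The function $G$ takes values in $[0,2b]$ and vanishes to the right of $3b$. Since $u'$ is non-decreasing, it follows that $u'(3b)\ge1/(4b)$. By reflection, $u'(-3b)\le-1/(4b)$. Together with (5) and convexity, this proves (b).

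**Part (c).** For $0\le s\le\frac1{10}$, (F1) gives $\Pr(T>s)\ge\frac1e-\frac1{10}>\frac14$. Also,
$$
u'(s)\Pr(T>s)\le\mathbb E[u'(T);T>s]\le A\le2 .
$$
Thus $u'(s)\le8$, and by reflection $u'(-s)\ge-8$. Integrating from $0$ proves (c). ∎

### B.3 Proof of Proposition 3.3

For the upper bound, append to the pairs $(a_i,w_i)$ the unit eigenvectors of $S$ with positive eigenvalues, weighted by those eigenvalues. The resulting pairs $(v_j,c_j)$ satisfy $\sum_jc_jv_jv_j^\top=I$. In particular $\sum_jc_j=d$, and the density of $\gamma$ equals $\prod_j\phi(\langle v_j,y\rangle)^{c_j}$. Apply (F3) to (1), with $f_i=\phi\,r_i^{1/w_i}$ for the sites and $f_j=\phi$ for the eigenvectors. Each $f_i$ is integrable by Lemma 3.2(b).

For the lower bound, let $F(y)=\prod_ir_i(\langle a_i,y\rangle)$, and let $u_i$ be the convex function associated with $p_i$ in Lemma 3.2. The function
$$
\bar r_i(t):=e^{-w_it^2/2}\sqrt{r_i(t)r_i(-t)}=\exp\left(-\tfrac{w_i}2\big(u_i(t)+u_i(-t)\big)\right)
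$$
is even and log-concave. By the symmetry of $\gamma$, the AM–GM inequality and (F4),
$$
\mathbb E_\gamma F\ge\mathbb E_\gamma\sqrt{F(y)F(-y)}\ge\mathbb E_\gamma\prod_i\bar r_i(\langle a_i,y\rangle)\ge\prod_i\int\phi\,\bar r_i .
$$
The last expression is the claimed lower bound. ∎

### B.4 Proof of Theorem 3.4

**Upper bound.** We have $\phi\,r_i^{1/w_i}=e^{-u_i}/\sqrt{2\pi}$. By Lemma 3.2(a) and (b),
$$
\int\phi\,r_i^{1/w_i}\le\frac{e^8\,\big(6b(w_i)+8b(w_i)\big)}{\sqrt{2\pi}}\le e^{11}\sqrt{\log(8/w_i)} .
$$
Proposition 3.3 then gives
$$
\log\frac Z{Z_{\rm EP}}\le11D+\frac12\sum_iw_i\log\log\frac8{w_i}\le11D+\frac D2\log\log\frac{8n}D .
$$
The last step is Jensen's inequality for the concave function $\log\log$, with weights $w_i/D$.

**Lower bound.** Let $J_i$ be the $i$-th integral on the left of Proposition 3.3. If $w_i\le\frac1{15}$, Lemma 3.2(d) and the unit variance of $p_i$ give
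$$
J_i\ge\int\left(1-\tfrac{w_it^2}2\right)\min\{p_i(t),p_i(-t)\}\,dt\ge1-7.5\,w_i\ge e^{-15w_i}.
$$
If $w_i>\frac1{15}$, we restrict $J_i=\int\phi\,\bar r_i$ to $|t|\le\frac1{10}$, where $u_i\le\frac32$ by Lemma 3.2(a) and (c). This gives
$$
J_i\ge0.079\,e^{-3w_i/2}\ge e^{-2.54-1.5w_i}\ge e^{-40w_i}.
$$
Taking the product over the sites proves the lower bound.

Finally, the derivative of $D\log\log(8n/D)$ on $(0,n]$ is at least $\log\log8-1/\log8>0$, so $D$ may be replaced by $k$. If $D=0$, every $r_i$ equals $1$ and (1) gives $Z=Z_{\rm EP}$. ∎

## C Proofs for the Mean and Covariance

We prove Theorem 4.1 in the coordinates $y$, where $m=0$ and $\Sigma=I$. Write $t_i=\langle a_i,y\rangle$. By Lemma 3.1, $\pi\propto e^{-V}$ for the convex function
$$
V(y)=\frac12y^\top Sy+\sum_iw_iu_i(t_i),\qquad\text{and}\qquad\frac Z{Z_{\rm EP}}=(2\pi)^{-d/2}\int e^{-V}.
$$
All expectations in this section are under $\pi$. We recall the proof of the standard bound
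$$
\mathbb EV\le V(0)+d.\tag{6}
$$
For $\lambda\in(0,1)$, convexity gives
$$
\int e^{-V}=\lambda^d\int e^{-V(\lambda y)}dy\ge\lambda^d\int e^{-V}e^{(1-\lambda)(V-V(0))}.
$$
By Jensen's inequality, $(1-\lambda)(\mathbb EV-V(0))\le-d\log\lambda$. Letting $\lambda\to1$ gives (6).

**Part (a).** Define
$$
Q(y)=\frac12y^\top Sy+\sum_i\frac{w_i|t_i|}{4b(w_i)}.
$$
Lemma 3.2(b) gives $V-V(0)\ge Q-\frac74D$, so $\mathbb EQ\le3d$ by (6).

Let $\mathcal H=\{i:w_i\ge\frac1{2n}\}$. For $i\in\mathcal H$, we have $b(w_i)\le\bar b:=2\sqrt{\log(16n)}$. In the identity $\|y\|^2=y^\top Sy+\sum_iw_it_i^2$, the sites outside $\mathcal H$ contribute at most $\|y\|^2/2$. Since $|t_i|\le\|y\|$ and $S\preceq I$,
$$
\|y\|\le2\sqrt{y^\top Sy}+2\sum_{i\in\mathcal H}w_i|t_i|\le1+8\bar b\,Q(y).
$$
Hence $\mathbb E\|y\|\le1+24\bar bd$. By (F5), $\operatorname{tr}(\Gamma+\mu\mu^\top)=\mathbb E\|y\|^2=O(d^2\log(16n))$, which implies (a).

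**Part (b).** Fix a unit vector $v$, and let $X=\langle v,y\rangle$ have mean $\mu_v$ and variance $\sigma^2$. Replacing $v$ by $-v$ if needed, assume $\mu_v\le0$. Set $\bar y=v/10$ and $\delta=\frac1{10}+|\mu_v|$. By Lemma 3.2(b) and (c),
$$
V(\bar y)\le\tfrac1{200}+\sum_iw_i(u_i(0)+1),\qquad\inf V\ge\sum_iw_i(u_i(0)-1).
$$
Thus $V(\bar y)\le\inf V+3d$, and convexity gives $V\big(\frac{y+\bar y}2\big)\le V(y)+\frac{3d}2$ for all $y$.

The set $E=\{X-\mu_v\ge-\sigma\}$ has probability at least $\frac12$ by Cantelli's inequality. On its image under $y\mapsto(y+\bar y)/2$, we have $X-\mu_v\ge(\delta-\sigma)/2$. A change of variables gives
$$
\Pr\left(X-\mu_v\ge\frac{\delta-\sigma}2\right)\ge2^{-d}e^{-3d/2}\,\pi(E)\ge e^{-3d}.
$$
By the tail bound in (F1), $(\delta-\sigma)/(2\sigma)\le3d+1$, so $\delta\le9d\sigma$. Therefore $1+\mu_v^2\le100\delta^2\le8100\,d^2\sigma^2$, which is (b).

**Part (c).** We have $h(\pi)=\mathbb EV+\log\int e^{-V}$ and $h(q)=\frac d2\log(2\pi e)$, so
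$$
h(\pi)-h(q)-\log(Z/Z_{\rm EP})=\mathbb EV-d/2 .
$$
Lemma 3.2 and (6) give $-8d\le\mathbb EV\le\frac32d$. ∎

## D Examples Attaining the Bounds

All examples apply the converse in Lemma 3.1 to one family of sites. Condition a standard normal variable to exceed $-\xi$, and let $\lambda=\phi(\xi)/\Phi(\xi)$. The conditioned variable has mean $\lambda$ and variance $1-w$, where $w=\lambda(\xi+\lambda)$. As $\xi$ increases from $0$ to $\infty$, $w$ decreases continuously and strictly from $2/\pi$ to $0$ (Sampford, 1953).

After standardization, we obtain a density $p=\phi r\in\mathcal P_w$ with
$$
r(t)=r_0\exp\left(\frac{wt^2}2-\frac{wt}\beta\right)\mathbf 1\{t\ge-\beta\},\qquad\beta=\frac{\xi+\lambda}{\sqrt{1-w}},\qquad r_0=\frac{\sqrt{1-w}\;e^{-\lambda^2/2}}{\Phi(\xi)} .
$$
We call this the *half-line site of weight $w$*. It satisfies
$$
r_0\ge e^{-w/2},\qquad\beta^2=(2+o(1))\log(1/w)\quad\text{as }w\to0.\tag{7}
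$$
The first claim is $\mathrm{KL}(p\|\phi)=\log r_0+w/2\ge0$. The second follows from $w\sim\xi\phi(\xi)$ and $\beta\sim\xi$.

For half-line sites in directions $a_i$, the posterior is
$$
\pi(y)\propto\exp\left(-\frac12y^\top Sy-\sum_i\frac{w_i}{\beta_i}\langle a_i,y\rangle\right)\prod_i\mathbf 1\{\langle a_i,y\rangle\ge-\beta_i\}.\tag{8}
$$
Moving a log-affine factor from both $\psi_i$ and $g_i$ into $g_0$ preserves the fixed point, so the sites can be taken to be indicators. We reach any larger $n$ by adding constant sites, and any larger $d$ by adding independent standard normal coordinates.

The examples below have singular $S$. To obtain a proper prior, multiply every weight by $1-\epsilon$, which gives $S\succeq\epsilon I$. In each example, dominated convergence shows that $Z/Z_{\rm EP}$, $\mu$ and $\Gamma$ tend to their original values as $\epsilon\to0$.

### D.1 Proof of Proposition 3.5

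The upper bounds follow from Theorem 3.4. For the lower bounds, we place independent copies of a one-dimensional example on $k'=\min\{d,\lfloor n/2\rfloor\}\ge k/3$ coordinates. By (1), the ratios $Z/Z_{\rm EP}$ multiply.

**Underestimation.** Take $N=\lfloor n/k'\rfloor\ge2$ half-line sites of weight $1/N$, all in direction $+1$. Then $S=0$, and by (7) the ratio is
$$
R_N=\int\phi\,r^N=\frac{r_0^N}{\sqrt{2\pi}}\int_{-\beta}^\infty e^{-t/\beta}dt\ge\beta\sqrt{\frac e{2\pi}} .
$$
Since $r$ is non-constant and $\int\phi r=1$, Jensen's inequality also gives $R_N>1$ for every $N\ge2$. Together with (7), these facts imply that, uniformly over $N\ge2$,
$$
\log R_N\ge\tfrac12\log\log(8N)-O(1),\qquad\log R_N=\Omega(\log\log(8N)).
$$
As $N\ge n/(2k)$, the second bound gives $\mathcal E_{\rm under}=\Omega(k\log\log(8n/k))$. If $n\ge2d$, then $k'=k$ and the first bound gives the leading constant $\frac12$. If $n<2d$, then $n/k<2$, and both $\mathcal E_{\rm under}$ and the leading term are $O(k)$.

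**Overestimation.** Take two half-line sites of weight $\frac12$, in directions $+1$ and $-1$. Using $\lambda(\xi+\lambda)=\frac12$, the ratio is
$$
\int\phi(t)r(t)r(-t)\,dt=\frac{2\beta r_0^2}{\sqrt{2\pi}}=\frac{e^{-\lambda^2}}{2\sqrt\pi\,\lambda\,\Phi(\xi)^2}.
$$
To four decimal places, $(\Phi,\lambda,w)$ equals $(0.7054,0.4888,0.5029)$ at $\xi=0.54$ and $(0.7123,0.4788,0.4974)$ at $\xi=0.56$. Hence $\xi$ lies between these two values, so $\lambda>0.478$ and $\Phi(\xi)>0.705$. The ratio is therefore below $0.95$, and $\mathcal E_{\rm over}\ge k'\log(1/0.95)$. ∎

### D.2 Proof of Proposition 4.2

Let $\ell=d-1$, and let $e_0,\dots,e_\ell$ be the standard basis. We take $v=e_0$, so the EP marginal of $y_0$ is $\mathcal N(0,1)$.

**Part (a).** Set
$$
\alpha=\frac2\ell,\qquad N=\left\lfloor \frac n{2\ell+4}\right\rfloor,\qquad w=\frac1{4N(1+\alpha)}.
$$
Use half-line sites of weight $w$, with $N$ copies in each direction $\alpha e_0\pm\sqrt{1-\alpha^2}\,e_j$ for $j=1,\dots,\ell$, and $4N$ copies in direction $-e_0$. Direct calculation gives
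$$
\sum_ia_i=0,\qquad S=\operatorname{diag}\left(0,\tfrac{1+\alpha}2,\dots,\tfrac{1+\alpha}2\right)\succeq0 .
$$
By (8), the posterior marginal of $y_0$ is proportional to
$$
f(s)=\Pr\left(\sqrt{2(1-\alpha)}\,|\zeta|\le\beta+\alpha s\right)^{\ell}\,\mathbf 1\{s\le\beta\},\qquad\zeta\sim\mathcal N(0,1).
$$
Since $n\ge d^{10}$, we have $N=\Omega(n^{9/10})$. For large $d$, (7) then gives $\beta^2\ge1.7\log n\ge17\log d$.

For $s\in[-\beta\ell/4,\beta]$, we have $\beta+\alpha s\ge\beta/2$, so $f(s)\ge1-2\ell e^{-\beta^2/16}\ge\frac12$ when $d$ is large. Since $f\le1$ everywhere, the marginal density is at most $1/M$, where $M=\beta\ell/8$.

A density on $(-\infty,\beta]$ with this bound has variance at least $M^2/12$ and mean at most $\beta-M/2$. Both the variance and the squared mean are therefore $\Omega(d^2\log n)$.

**Part (b).** Use two groups of half-line sites.

- The first group has weight $w=\frac2{3\ell}$ and threshold $\beta$. It contains one site in each direction $\frac12e_0\pm\frac{\sqrt3}2e_j$ for $j=1,\dots,\ell$, and $\ell$ sites in direction $-e_0$.
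- The second group has weight $w'=\frac{1-1/\ell}{2\ell^4}$ and threshold $\beta'$. It contains $\ell^4$ sites in each direction $\pm e_j$ for $j=1,\dots,\ell$.

There are $3\ell+2\ell^5\le n$ sites. The directions in each group sum to zero, and $S=0$. By (8), $\pi$ is uniform on
$$
\left\{y:\;y_0\le\beta,\quad\tfrac{\sqrt3}2|y_j|\le\beta+\tfrac12y_0\ \text{ and }\ |y_j|\le\beta'\ \text{ for }j=1,\dots,\ell\right\}.
$$
The first two constraints imply $|y_j|\le\sqrt3\beta$. By (7), $\beta'/\beta\to2$ as $d\to\infty$, so the last constraint is redundant for large $d$.

The density of $y_0$ is then proportional to $(s+2\beta)^\ell$ on $[-2\beta,\beta]$. Equivalently, $(y_0+2\beta)/(3\beta)\sim\mathrm{Beta}(\ell+1,1)$. Hence
$$
\mathbb E\,y_0=\beta\,\frac{\ell-1}{\ell+2},\qquad\operatorname{Var}y_0\le\frac{9\beta^2}{(\ell+2)^2}.
$$
It follows that $(\mathbb Ey_0)^2\ge\frac{(\ell-1)^2}9\operatorname{Var}y_0$. Since $\beta^2=O(\log d)$ by (7), the EP variance $1$ is also $\Omega(d^2/\log d)\cdot\operatorname{Var}y_0$. ∎
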